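# Audit-OPT: A Query-Optimal Hard-label Attack That Tolerates Wrong Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hard-label black-box attacks, in which the attacker minimizes the distance $g$ to the decision boundary and each query returns only a label. For smooth $g$ in dimension $d$, Cheng et al. (2020) bound the expected gradient norm of Sign-OPT by $O(\sqrt{d/T}+d/\sqrt Q)$ after $T$ iterations of $Q$ queries. Later comparison-based methods reach $O(\sqrt{d/N})$ with $N$ queries, provided the answers are exact or wrong at random. We show that this optimal rate survives when a defender who knows the attack chooses which labels to flip. Our algorithm, Audit-OPT, uses no binary search and returns a single point with expected gradient norm $O(\sqrt{d/N})$ for every fixed fraction of flipped labels below $1/3$. We also prove that this threshold is sharp: at $1/3$ no algorithm converges, even if it may return a list of fixed length.

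## 1 Introduction

A hard-label attacker sees only the predicted class of each input it submits. Cheng et al. (2019) cast its task as minimizing $g(\theta)$, the distance from a given example to the decision boundary in direction $\theta$. Sign-OPT (Cheng et al., 2020) evaluates $g$ at the current iterate by binary search and then obtains $Q$ signs of directional differences from $Q$ labels. Its convergence theorem assumes smoothness, bounded gradients, and symmetric unimodal gradient noise, and states that

$$\mathbb E\|\nabla g(\theta)\|=O\big(\sqrt{d/T}+d/\sqrt Q\big).\tag{1}$$

To reach accuracy $\varepsilon$, this bound calls for order $d^3/\varepsilon^4$ queries, in addition to the binary searches. The best known bound for such oracles is $O(d/\varepsilon^2)$, and in high dimension even exact function values cannot improve it.

These guarantees depend on the oracle being honest or erring at random. A model under attack can instead watch the queries and lie where a lie does the most harm. For example, a random search that moves only after a reported improvement stays at its starting point if its first $K$ proposals are refused. When $K$ is a fixed fraction of the budget, its average gradient norm does not tend to zero. Asking every question $2K+1$ times defeats $K$ lies, but raises the cost to $O(Kd/\varepsilon^2)$.

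In this paper, we show that the cost of lies is additive, and we find its leading constant. Our contributions are as follows.

- **A stronger convergence theorem.** If any $(1/3-\gamma)N$ of the $N$ labels are flipped, Audit-OPT still achieves $\mathbb E\|\nabla g\|=O_\gamma(\sqrt{d/N})$. Every query is counted, and neither a gradient bound nor an assumption on gradient noise is needed.
- **A sharp threshold.** If $\lfloor N/3\rfloor$ labels may be flipped, every algorithm has error bounded away from zero. Thus $K$ lies require more than $3K$ queries, while $(3+\eta)K+O_\eta(d/\varepsilon^2)$ suffice for every $\eta\in(0,1]$.

## 2 Related Work

**Exact oracles.** The bound $O(d/\varepsilon^2)$ is known for randomized direct search (Gratton et al., 2015), the stochastic three points method (Bergou et al., 2020), and rank-based descent (Tang et al., 2024). Xia and Yuan (2026) prove a matching lower bound for exact values in high dimension. We claim no novelty for the rate in the absence of lies.

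**Unreliable oracles.** The closest work is that of El Bakkali et al. (2026). They obtain $O(d/(p^2\varepsilon^2))$ when each comparison is correct with probability at least $1/2+p$, and can replace $d$ by an intrinsic dimension. In their model, repetition makes any particular answer reliable. Our defender can falsify $K$ consecutive answers.

**Searching with lies.** The threshold $1/3$ is classical for identifying one of finitely many objects by arbitrary yes/no questions (Berlekamp, 1964; Spencer and Winkler, 1992). Here the unknown is a function, and a question can only test one of its values. We borrow backtracking from noisy search (Feige et al., 1994) and the cancellation of conflicting evidence from the majority vote algorithm (Boyer and Moore, 1991). We also use the sufficient decrease test of direct search and the standard proximal regularization (Rockafellar, 1976).

## 3 Proposed Method

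Querying the classifier at $x_0+\lambda\theta/\|\theta\|$, where $x_0$ is the attacked example, answers the question

$$\text{“is } g(\theta)\le\lambda\text{?”}$$

We call this *asking* $(\theta,\lambda)$, and we call a wrong answer a *lie*. As in Cheng et al. (2020), we model $g$ as a smooth function on $\mathbb R^d$. Norms are Euclidean for vectors and spectral for matrices.

The attacker knows a smoothness constant $L$, a starting pair $(\theta_0,\lambda_0)$, and a bound $\Delta$ on the available decrease. We describe the algorithm for the rescaled function $z\mapsto(g(\theta_0+\sqrt{\Delta/L}\,z)-\lambda_0)/\Delta$, which we again call $g$. Then $L=\Delta=1$, $\theta_0=0$, $\lambda_0=0$ and $\inf g\ge-1$. Gradients in the original units are larger by the factor $\sqrt{L\Delta}$.

Given the budget $N$ and a margin $\gamma\in(0,1/3]$, set

$$\kappa=\frac1{\lceil 8/\gamma\rceil},\qquad \rho=8\kappa^{-3/2}\sqrt{\frac dN},\qquad w=\Big\lceil 28\Big(\frac{dN^2}{\kappa^2}\Big)^{1/3}\Big\rceil,\qquad W=\frac w\kappa .$$

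### 3.1 A self-checking probe

Let $F$ be $g$ or $g+\|\cdot-\theta\|^2$ for a known $\theta$. In both cases $F$ is 3-smooth, and the question “is $F(z)\le\lambda$?” costs one label.

A *walk* on $F$ has a root $(z_0,\lambda^+)$, a floor $\lambda^-$ and a radius $r$. Its step length is $\mu=\kappa r/(8\sqrt d)$. It keeps a stack of pairs $(z,\lambda)$, each standing for the claim $F(z)\le\lambda$. The stack initially holds only the root. The walk repeats Algorithm 1, in which all questions concern $F$.

> **Algorithm 1: One probe**
>
> Let $(z,\lambda)$ be the top of the stack. Draw $u$ uniformly from the unit ball.
>
> 1. Ask $(z+\mu u,\ \lambda+4\mu^2)$. Set $z'=z+\mu u$ after *yes* and $z'=z-\mu u$ after *no*.
> 2. Ask $(z',\ \lambda-\mu^2)$. Then execute exactly one of steps 3–5.
> 3. If the answers were (*yes*, *no*), emit the **token** $(z,\lambda,r)$.
> 4. If the second answer was *yes*, ask $(z',\lambda-\mu^2)$ again.
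>    - After *no*, the probe is **void**.
>    - After *yes*, **push** $(z',\lambda-\mu^2)$ if $\lambda-\mu^2\ge\lambda^-$. Otherwise call this answer an **alarm** and redo step 4.
> 5. If the answers were (*no*, *no*), ask $(z,\lambda)$.
>    - After *yes*, the probe is **void**.
>    - After *no*, **pop** the stack if its top is not the root. Otherwise call this answer an **alarm** and redo step 5.

Alarms aside, a completed probe uses two queries if it emits a token and three otherwise. We call a token $(z,\lambda,r)$ *valid* if

$$\|\nabla F(z)\|\le r\quad\text{and}\quad |F(z)-\lambda|\le r^2 .$$

We will see that a void probe costs the defender one lie, that a push followed later by its pop costs two, and that an invalid token almost always costs one.

### 3.2 Audit-OPT attack

A constant fraction of the tokens may be invalid, so we cannot return a random one. A vote does not help either, since a nonconvex function may have valid tokens in many places. We therefore sample a candidate $\theta$ and test it on

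$$G(z)=g(z)+\|z-\theta\|^2 .$$

This function is strongly convex, so distant tokens for $G$ contradict each other. For tokens $s=(z_s,\lambda_s,r_s)$ and $t=(z_t,\lambda_t,r_t)$, define

$$D(s,t)=\big(|\lambda_s-\lambda_t|+\tfrac14\|z_s-z_t\|^2\big)^{1/2}.$$

We say that $s$ and $t$ *conflict* if $D(s,t)^2>2r_s^2+2r_t^2$.

A *duel* settles a conflict with one query. Name the tokens so that $\lambda_s\le\lambda_t$, and ask whether $G(z_s)\le\lambda_s+2r_s^2$. After *yes*, delete $t$. After *no*, delete $s$. A token thus takes two queries to create and one to delete, which explains the constant $1/3$.

> **Algorithm 2: Audit-OPT attack**
>
> Set $\hat\theta=0$. If $W>\kappa N$, return $\hat\theta$.
>
> Start the *outer walk* on $g$, with root $(0,0)$, floor $-1$ and radius $\rho$. Its alarms trigger no further action. Repeat the following, and return $\hat\theta$ as soon as $N$ queries have been made.
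>
> 1. Resume the outer walk until it has emitted $W$ more tokens. Choose one of them uniformly, say $t_0=(\theta,\lambda,\rho)$, and set $\hat\theta=\theta$.
> 2. *Audit* $t_0$. Create a pool of $W$ copies of $t_0$. Run a new *inner walk* on $G$, with root $(\theta,\lambda+74\rho^2)$, floor $\lambda-11\rho^2$ and radius $\rho w/(2N)$.
>    - At each alarm, delete the oldest member of the pool.
>    - Each new token duels conflicting pool members, one at a time, until it is deleted or no conflict remains. In the latter case it joins the pool.
> 3. As soon as the pool has shrunk to $w$ members, end the audit. Discard the pool, the inner walk and any token still duelling, and go to step 1.

The algorithm takes $O(dN^2)$ arithmetic operations. We analyze it under the following assumptions, stated in the original units.

**Assumption 1.** The gradient of $g$ is $L$-Lipschitz, and $g(\theta_0)\le\lambda_0\le\inf g+\Delta$.

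**Assumption 2.** At most $K$ of the $N$ answers are lies. The defender may choose them using $g$, the algorithm, the current query, and the entire past, including all random choices made so far.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for all $d,N\ge1$ and $\gamma\in(0,1/3]$. Under Assumptions 1 and 2 with $K\le(1/3-\gamma)N$, Audit-OPT satisfies*

$$\Pr\Big[\|\nabla g(\hat\theta)\|>C\gamma^{-3/2}\sqrt{\tfrac{dL\Delta}{N}}\Big]\le 2\exp\big(-c\gamma^4(N/d)^{1/3}\big)\tag{2}$$

*and*

$$\mathbb E\|\nabla g(\hat\theta)\|\le C\gamma^{-12}\sqrt{\frac{dL\Delta}{N}} .\tag{3}$$

The proof is in Appendix A.1. With the budget $N=TQ$ of Sign-OPT, (3) replaces (1) by $O(\sqrt{d/(TQ)})$, even if 30% of the labels are flipped.

### 3.3 Other corruption levels

The next result shows that the range of $K$ in Theorem 1 cannot be extended to one third.

**Theorem 2.** *Let $d,m\ge1$ and $K\ge\lfloor N/3\rfloor$. Consider any randomized algorithm that makes at most $N$ queries and returns $m$ points. There are an instance and a defender satisfying Assumptions 1 and 2 such that, with probability at least $1/6$, every returned point has gradient norm at least $\sqrt{L\Delta/(12m)}$.*

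The proof is in Appendix A.2. The defender there simply answers according to one fixed function until its budget is spent.

**Corollary 3.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$, polynomial in $1/\eta$, such that*

$$\big\lceil(3+\eta)K+C_\eta\, dL\Delta/\varepsilon^2\big\rceil$$

*queries suffice to achieve $\mathbb E\|\nabla g(\hat\theta)\|\le\varepsilon$ against $K$ lies. If $\varepsilon<\sqrt{L\Delta}/21$, more than $3K$ queries are necessary.*

This follows from (3) with $\gamma=\frac13-\frac1{3+\eta}$ and from Theorem 2 with $m=1$.

The second term is also necessary. The exact-value lower bound of Xia and Yuan (2026) gives absolute constants $c_0,C_0>0$ with the following property. Put $B=L\Delta/\varepsilon^2$, and suppose that $B\ge1/c_0$ and $d\ge C_0B\log(2+B)$. Then a randomized algorithm needs $\Omega(dB)$ exact values to find a point of gradient norm at most $\varepsilon$, with probability $2/3$, on every $L$-smooth function with initial gap at most $\Delta$. One value determines one label, so this bound applies here already for $K=0$.

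## 4 Comparison of Guarantees

The table lists the number of queries that guarantee expected gradient norm $\varepsilon$ when $L=\Delta=1$. Our results are theoretical, and we report no experiments.

| Method | Oracle | Wrong answers | Queries |
|---|---|---|---|
| Sign-OPT, from (1) | labels | none | $O(d^3/\varepsilon^4)$ plus searches |
| Bergou et al. (2020) | comparisons | none | $O(d/\varepsilon^2)$ |
| El Bakkali et al. (2026) | comparisons | random, advantage $p$ | $O(d/(p^2\varepsilon^2))$ |
| Majority of $2K+1$ repeats | comparisons | any $K$ | $O((K+1)d/\varepsilon^2)$ |
| **Audit-OPT** | labels | any $K$ | $(3+\eta)K+O_\eta(d/\varepsilon^2)$ |

## 5 Conclusion

Label queries find stationary points at the rate $\sqrt{dL\Delta/N}$ against any fixed fraction of lies below one third, and convergence is impossible at one third. Audit-OPT is sequential and needs upper bounds on $L$ and $\Delta$. We have not optimized its constants or its dependence on $\gamma$. We leave open whether exactly $3K+O(dL\Delta/\varepsilon^2)$ queries suffice.

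## A Appendix

### A.1 Proof of the upper bound

We work in the rescaled units. The parameters satisfy

$$\gamma/9\le\kappa\le\gamma/8,\qquad 24\le W\le 29\,\kappa^{-5/3}N\,(d/N)^{1/3}.\tag{4}$$

In Lemmas 1–6 we assume $W\le\kappa N$. This implies $w\le N$ and hence $d\le N$.

Define the *depth* of a walk as $(\lambda^+-\lambda^-)/\mu^2$. The level drops by $\mu^2$ from one stack entry to the next and never passes the floor, so the depth bounds the number of entries above the root. The outer walk has $\mu^2=1/(\kappa N)$ and depth $\kappa N$. An inner walk has $\mu=\kappa\rho w/(16N\sqrt d)$, so its depth is

$$\frac{85\rho^2}{\mu^2}=\frac{21760\,dN^2}{\kappa^2w^2}\le w,$$

because $28^3>21760$.

We first count the lies in probes that emit no token.

**Lemma 1.** *Suppose a walk has completed $P$ probes that emitted no token. Their answers, excluding alarms, contain at least $P$ minus the depth of the walk lies.*

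**Proof of Lemma 1.** Since $F$ is 3-smooth and $\|u\|\le1$,

$$F(z+\mu u)+F(z-\mu u)\le2F(z)+3\mu^2.$$

Truthful answers (*no*, *no*) in steps 1 and 2 make the left side larger than $2\lambda+3\mu^2$. Therefore

$$\text{if } F(z)\le\lambda,\text{ the answers (no, no) contain a lie.}\tag{5}$$

A probe that is void in step 4 received both answers to the same question, so it contains a lie. A probe that is void in step 5 contains a lie too: either its final *yes* is false, or (5) applies.

Match each pop with the push that created the popped entry $(z,\lambda)$. If $F(z)>\lambda$, the last two answers of the push were lies. If $F(z)\le\lambda$, the last answer of the pop was a lie, and by (5) so was one of its first two. Each matched pair of probes thus contains two lies.

The remaining probes are pushes whose entries are still on the stack. Their number is at most the depth. ∎

Call a probe started at $(z,\lambda)$ *lucky* if $(z,\lambda,r)$ is invalid and

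$$\lambda-\mu^2<F(z+\mu u)\le\lambda+4\mu^2.\tag{6}$$

A probe that emits an invalid token is either lucky or contains a lie.

**Lemma 2.** *Given everything that precedes the draw of $u$, a probe is lucky with probability at most $\kappa$.*

**Proof of Lemma 2.** By 3-smoothness, (6) implies

$$-\tfrac52\mu^2\le F(z)-\lambda+\mu\langle\nabla F(z),u\rangle\le\tfrac{11}2\mu^2.\tag{7}$$

Suppose first that $\|\nabla F(z)\|\le r$. Since $\mu\le r/8$, (7) gives $|F(z)-\lambda|\le\mu r+\frac{11}2\mu^2\le r^2$. Then $(z,\lambda,r)$ is valid, so the probe cannot be lucky.

Otherwise, let $e=\nabla F(z)/\|\nabla F(z)\|$. Then (7) confines $\langle e,u\rangle$ to a fixed interval of length at most $8\mu/r=\kappa/\sqrt d$. The density of $\langle e,u\rangle$ is largest at zero, where it equals

$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le\sqrt{\frac{d+1}{2\pi}}\le\sqrt d .$$

The probability is therefore at most $\kappa$. ∎

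We now turn to the audit of a token $t_0=(\theta,\lambda,\rho)$. The functions $g$ and $G$ have the same value and gradient at $\theta$, so $t_0$ is valid for $g$ exactly when it is valid for $G$. Within an audit, validity always refers to $G$.

**Lemma 3.** *If $t$ is valid, then for every $z$,*

$$\lambda_t-2r_t^2+\tfrac14\|z-z_t\|^2\le G(z)\le\lambda_t+2r_t^2+2\|z-z_t\|^2.\tag{8}$$

*If a duel deletes a valid token, its answer is a lie.*

**Proof of Lemma 3.** Put $h=\|z-z_t\|$. Since $G$ is 1-strongly convex and 3-smooth,

$$\lambda_t-r_t^2-r_th+\tfrac12h^2\le G(z)\le\lambda_t+r_t^2+r_th+\tfrac32h^2.$$

Applying $r_th\le r_t^2+h^2/4$ on both sides gives (8).

Let $s$ and $t$ conflict, with $\lambda_s\le\lambda_t$. If $s$ is valid, then $G(z_s)\le\lambda_s+2r_s^2$, so the answer *no* is a lie. If $t$ is valid, then (8) gives

$$G(z_s)\ge\lambda_s+D(s,t)^2-2r_t^2>\lambda_s+2r_s^2,$$

so the answer *yes* is a lie. ∎

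The defender may gradually replace all the copies of $t_0$ by new tokens. The next lemma shows that it cannot move the pool far in this way.

**Lemma 4.** *Throughout an audit, every pool member $t$ satisfies $D(t,t_0)\le3\rho$. If the pool contains a valid token, then*

$$\|\nabla g(\theta)\|\le19\rho,\qquad G(\theta)\le\lambda+74\rho^2,\qquad \inf G\ge\lambda-11\rho^2.\tag{9}$$

*In particular, an alarm that deletes a valid token is a lie.*

**Proof of Lemma 4.** The function $D$ obeys the triangle inequality, being the Euclidean combination of the metrics $\sqrt{|\lambda_s-\lambda_t|}$ and $\|z_s-z_t\|/2$. Let $r=\rho w/(2N)\le\rho$ be the inner radius.

Number the pool members $t_1,t_2,\dots$ in order of arrival, starting with the $W$ copies of $t_0$. No index exceeds $N$. We prove by induction that

$$D(t_j,t_0)\le2\rho+2rj/w .$$

This is clear for the copies. When a later token $t_j$ joins, the pool has more than $w$ members, and none conflicts with $t_j$. One of them, $t_i$, has $i\le j-w$.

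- If $t_i$ is a copy of $t_0$, then $D(t_j,t_0)\le\sqrt{2r^2+2\rho^2}\le2\rho$.
- Otherwise $D(t_j,t_i)\le2r$, and so $D(t_j,t_0)\le2r+2\rho+2r(j-w)/w$.

This completes the induction. Since $2rN/w=\rho$, the first claim follows.

Now let $t$ be a valid pool member. We have $\|z_t-\theta\|\le6\rho$ and $r_t\le\rho$, so

$$\|\nabla g(\theta)\|=\|\nabla G(\theta)\|\le\rho+3\cdot6\rho=19\rho.$$

By (8),

$$G(\theta)\le\lambda+2\rho^2+8D(t,t_0)^2\le\lambda+74\rho^2,\qquad \inf G\ge\lambda_t-2\rho^2\ge\lambda-11\rho^2 .$$

Finally, an alarm asserts either that $G(\theta)>\lambda+74\rho^2$ or that $G$ takes a value below $\lambda-11\rho^2$. Both contradict (9). ∎

Next we control the two sources of randomness. Let $Y$ be the total number of lucky probes, and let $A$ be the number of audits started. Each audit is preceded by $W$ new outer tokens, so $A\le N/(2W)$.

For the $i$-th audit, let $n_i$ be the number of invalid tokens among those $W$. Let $\xi_i=1$ if the chosen token is invalid and $\xi_i=0$ otherwise. Put

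$$Z=\sum_{i=1}^A(W\xi_i-n_i).$$

**Lemma 5.** *With probability at least $1-2\exp(-4\kappa^2N/W)$, both $Y\le2\kappa N$ and $Z\le\kappa N$.*

**Proof of Lemma 5.** We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences lies, given the past, in an interval of length $b$, then their sum exceeds $x>0$ with probability at most $\exp(-2x^2/(nb^2))$. Sequences that stop early are padded with zeros.

There are at most $N$ probes. Centering their lucky indicators and using Lemma 2 gives $\Pr[Y>2\kappa N]\le\exp(-2\kappa^2N)$.

Given everything before the $i$-th uniform choice, $W\xi_i-n_i$ has mean zero and lies in an interval of length $W$. There are at most $N/(2W)$ such terms, so $\Pr[Z>\kappa N]\le\exp(-4\kappa^2N/W)$.

Since $W\ge2$, a union bound proves the lemma. ∎

The following count holds on every run, whatever the defender does.

**Lemma 6.** *If $\|\nabla g(\hat\theta)\|>19\rho$, the run contains at least $N/3-4\kappa N-Y-Z$ lies.*

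**Proof of Lemma 6.** By *audit tokens* we mean the $W$ copies created in each audit together with all tokens emitted by inner walks. Define the following counts:

- $M$ is the number of audit tokens, and $I$ is the number of invalid ones;
- $V$ is the number of valid audit tokens deleted by a duel or an alarm;
- $P$ is the number of completed probes, over all walks, that emitted no token;
- $a$ is the number of alarms of the outer walk.

*Queries.* The copies are as numerous as the outer tokens they replace, and at most $W$ outer tokens are still unreplaced at the end. Hence at most $M+W$ tokens were emitted, at two queries each.

Every duel and every inner alarm deletes a different audit token, so these account for at most $M$ queries. Each of the $A+1$ walks has at most one unfinished probe, which has at most two queries that are not alarms. Therefore

$$N\le3P+a+3M+2W+2(A+1).\tag{10}$$

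*Lies.* We count lies in four disjoint sets of queries.

1. By Lemma 1 and the depth bounds, the $P$ probes contain at least $P-\kappa N-Aw$ lies outside their alarms.
2. All $a$ outer alarms are lies, because $g(0)\le0$ and $\inf g\ge-1$.
3. The number $I$ equals $\sum_iW\xi_i$ plus the number of invalid inner tokens. Thus at least $I-Z$ invalid tokens were emitted, and their probes contain at least $I-Z-Y$ lies.
4. By Lemmas 3 and 4, duels and inner alarms contain at least $V$ lies.

It remains to count the valid audit tokens that were never deleted. A finished audit leaves at most $w+1$ of them, namely its pool and possibly one duelling token. If the run stops during an audit, then $\hat\theta$ is the audited point. By hypothesis and Lemma 4, that pool has no valid member, so this audit leaves at most one. Hence

$$I+V\ge M-A(w+1).$$

Adding the four counts, the number of lies is at least

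$$P+a+M-\kappa N-A(2w+1)-Y-Z.$$

By (10), this is at least

$$\frac N3-\frac{2W+2}3-\kappa N-A\Big(2w+\frac53\Big)-Y-Z .$$

To finish, note that $(2W+2)/3\le W\le\kappa N$ and $A(2w+5/3)\le4Aw\le2\kappa N$. ∎

**Proof of Theorem 1.** Suppose first that $W>\kappa N$. By (4), $(N/d)^{1/3}\le29\kappa^{-8/3}$. Then $\gamma^4(N/d)^{1/3}$ is bounded by an absolute constant, and the right side of (2) is at least 1 for small enough $c$. The output is $0$, and smoothness gives $\|\nabla g(0)\|^2\le2(g(0)-\inf g)\le2$. Since $\sqrt{N/d}=O(\gamma^{-4})$, (3) follows as well.

Now suppose that $W\le\kappa N$. If the event of Lemma 5 holds and $\|\nabla g(\hat\theta)\|>19\rho$, then Lemma 6 gives at least

$$N/3-7\kappa N>(1/3-\gamma)N\ge K$$

lies, which is impossible. Using (4), we obtain

$$\Pr\big[\|\nabla g(\hat\theta)\|>19\rho\big]\le2\exp\Big(-\tfrac4{29}\kappa^{11/3}(N/d)^{1/3}\Big)\le2\exp\big(-c\gamma^4(N/d)^{1/3}\big).$$

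Since $\rho=O(\gamma^{-3/2}\sqrt{d/N})$, this proves (2).

For (3), we also need to bound the gradient on the failure event. Let $U$ be a $d\times N$ matrix of independent uniform vectors in the unit ball, whose $i$-th column is the vector $u$ of the $i$-th probe.

The point $\hat\theta$ was once on the outer stack. So $\hat\theta=(\kappa N)^{-1/2}Uv$ for some $v\in\{0,\pm1\}^N$ with at most $\kappa N$ nonzero entries. It follows that $\|\hat\theta\|\le\|U\|$, and hence

$$\|\nabla g(\hat\theta)\|\le\sqrt2+\|U\|.$$

Let $\bar U$ be $U$ with its columns normalized, so that $\|U\|\le\|\bar U\|$. Multiplying the columns of $\bar U$ by independent $\chi_d$ variables gives a standard Gaussian matrix $H$. It satisfies $\mathbb E[H\mid\bar U]=(\mathbb E\chi_d)\,\bar U$, where $\mathbb E\chi_d\ge\sqrt{2d/\pi}$.

We have $\mathbb E\|H\|\le\sqrt d+\sqrt N$ (Davidson and Szarek, 2001), and $\operatorname{Var}\|H\|\le1$ by the Gaussian Poincaré inequality. Jensen's inequality and $d\le N$ now give

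$$\mathbb E\|U\|^2\le\frac{\pi}{2d}\big((\sqrt d+\sqrt N)^2+1\big)\le\frac{8N}d .$$

Write $x=N/d\ge1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\nabla g(\hat\theta)\|\le19\rho+\big(\sqrt2+\sqrt{8x}\big)\sqrt2\,\exp\big(-\tfrac c2\gamma^4x^{1/3}\big).$$

Since $e^{-y}\le6/y^3$ for $y>0$, the last term is $O(\gamma^{-12}x^{-1/2})$. Returning to the original units proves (3). ∎

### A.2 Proof of the lower bound

**Proof of Theorem 2.** By scaling, take $L=\Delta=1$. Let $\theta_0=0$, $\lambda_0=2/3$ and $s=1/\sqrt{12m}$. All functions below depend only on the first coordinate, which we denote by $t$. Define

$$\varphi(t)=\begin{cases}(t^2+s^2)/2,&|t|\le s,\\ s|t|,&|t|>s.\end{cases}$$

This function is 1-smooth and $s$-Lipschitz, and $\varphi(t)\ge s|t|$. With $a_j=2sj$ for $1\le j\le2m$, consider the three families

$$g_j^{+}(t)=\varphi(t-a_j)-sa_j,\qquad g_j^{-}(t)=g_j^+(-t),\qquad g_j^{\circ}(t)=\varphi(t-a_j)+sa_j .$$

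Since $sa_j\le1/3$, each of these $6m$ functions is at least $-1/3$ everywhere and at most $2/3$ at the origin. All of them satisfy Assumption 1.

Let $h(t)=s|t|$. The defender answers as if the objective were $h$ until that would require more than $K$ lies, and answers truthfully from then on. An answer given according to $h$ can be a lie only in the following cases.

- The function $g_j^+$ equals $h$ for $t\le0$ and is at most $h$ for $t>0$. Only a *no* at $t>0$ can be a lie.
- Symmetrically, for $g_j^-$ only a *no* at $t<0$ can be a lie.
- We have $g_j^\circ\ge s|t-a_j|+sa_j\ge h$. Only a *yes* can be a lie.

Fix the algorithm's random seed, and consider the reference run in which every answer follows $h$. The three kinds of answers above are disjoint, so one kind occurs at most $\lfloor N/3\rfloor\le K$ times. For every function in the corresponding family, the actual run coincides with the reference run.

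Each member of that family has gradient norm exactly $s$ unless $t$ lies in the open interval of radius $s$ around its minimizer. These $2m$ intervals are disjoint, so the $m$ returned points miss at least $m$ of them.

Thus, for every seed, at least $m$ of the $6m$ functions have gradient norm $s$ at all returned points. Averaging over the seed shows that some fixed function has this property with probability at least $1/6$. ∎
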